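\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\begin{document}

\title{Event-triggered Design for Optimal Output Consensus with Prescribed
Dwell Time and Rate: Tight Overshoot Exponents for Generic Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers optimal output consensus of heterogeneous single-input
single-output linear agents with event-triggered control and communication.
The costs are smooth and strongly convex, the digraph is strongly connected and
weight-balanced, and the agents are minimal with no zero at the origin. For any
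rate $\gamma>0$ and any actuator dwell time $\tau$, we construct an
output-feedback controller that achieves this rate and this dwell time from all
initial states and is input-to-state stable. It needs a communication dwell
time of order $1/\gamma$. Under a generic condition on the poles, its overshoot
is at most $e^{E\tau}$ times a polynomial in $\tau$. Here $E$ is the sum of
$(\re\mu+\gamma)^+$ over the poles $\mu$ of the agent and its hold with
$\im\mu\ge0$. Under the same condition and for large $\tau$, we prove that no
control with this dwell time has a smaller exponent, and that periodic control
must pay for both members of each conjugate pair. For simple poles, the upper
and lower bounds differ by a constant factor.
\end{abstract}

\section{Introduction}

In optimal output consensus, a group of dynamic agents must bring their outputs
to the minimizer of a sum of private costs. A common solution embeds a
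distributed optimizer in the controller as a signal generator and lets each
agent track the generated signal \cite{TDH,TW}. On a digital platform, messages
are sent and actuators are updated only at discrete instants. Event-triggered
rules choose these instants from real-time data.

Event-triggered communication for this problem was studied in \cite{KCM} for
integrators and in \cite{LWLD,LYLX} for linear agents. The design in
\cite{LYLX} converges exponentially with an explicit dwell time between
broadcasts. It assumes an undirected graph, relative degree one, and continuous
actuation. Disturbances were treated in \cite{YC,XZWC}, and unbalanced digraphs
in \cite{XZWC,WZW}. The scheme in \cite{WZW} also reduces the frequency of
control updates.

The work closest to ours is that of Tang, Liu, Li, and Zhu \cite{src}, where
both control and communication are triggered. Their Theorem~1 gives a positive
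minimum inter-event time, convergence to an interval proportional to the
constant parts of the thresholds, and exponential convergence when these parts
vanish. However, the inter-event time cannot be chosen by the designer, and it
may tend to zero as the initial state grows. The rate is limited by the
emulated feedback gain, the full state is measured, and there are no
disturbances.

A physical actuator usually comes with a minimum time between commands, and the
task comes with a required rate. Classical deadbeat control with a
nonpathological period \cite{CF} can meet both requirements, but the transient
may be very large. The question is therefore how small the transient can be,
and whether triggering helps. Unstable poles are known to limit periodic
\cite{SH} and rate-constrained \cite{NE} feedback, and event times are known to
carry information \cite{KTCF}. On the other hand, when the input may change at
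every step, triggered sensing cannot improve on the $\ell_2$ gain of periodic
sensing at a smaller average rate, under mild assumptions \cite{AH}. To our
knowledge, the best transient for a held input with prescribed dwell time and
rate has not been determined.

This paper makes two contributions.
\begin{itemize}
\item Under the assumptions of \cite{src}, we give an output-feedback design
with any actuator dwell time $\tau$ and any rate $\gamma$, provided that the
communication dwell time is at most a constant times $1/\gamma$. One estimate
covers initial states, thresholds, and disturbances, and it contains the three
conclusions of \cite[Theorem~1]{src}.
\item Under a generic pole condition, we show that the constant in this
estimate is optimal for large $\tau$, up to a polynomial factor. For simple
poles it is optimal up to a constant factor. In this class, triggering improves
the exponent of periodic control exactly when a nonreal pole lies to the right
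of $-\gamma$.
\end{itemize}

The generator is that of \cite{TW,src}, with an enforced dwell time as in
\cite{LYLX}, and we claim no novelty for it. Timing a step to cancel an
oscillation goes back to posicast control \cite{Smith}. Our lower bounds use
the classical notions of maximal term and central index \cite{Hay}, and the
classical division by prescribed zeros. The new results are the exponent and a
feedback scheme that attains it under persistent disturbances.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:main}
contains the design and the lower bounds. Section~\ref{sec:ex} gives an
example, and Section~\ref{sec:con} concludes. The lemmas are proved in the
Appendix.

{\sl Notations}: Norms are Euclidean or spectral, $a^+=\max\{a,0\}$, and
$\ii=\sqrt{-1}$. The symbols $\kappa$ and $c$ denote positive constants that
may change from line to line. Except in Appendix~A, they depend only on the
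agent's matrices and on $\gamma$. We write $a\lesssim b$ if
$a\le\kappa(1+\tau)^pb$, with $p\ge0$ depending on the same data. One can take
$p=0$ throughout if the eigenvalues in $\re\mu\ge-\gamma$ of the matrix $F_i$
in \eqref{eq:F} are simple.

\section{Problem Statement}\label{sec:form}

We study $N\ge2$ agents
\begin{equation}\label{eq:agent}
\dot x_i=A_ix_i+B_iu_i+d_i,\qquad y_i=C_ix_i,
\end{equation}
with $x_i\in\R^{n_i}$, scalar $u_i$ and $y_i$, and a known minimal triple
$(C_i,A_i,B_i)$. The disturbance $d_i$ is piecewise continuous and bounded, and
its bound is unknown. The case $d_i=0$ is the model of \cite{src}. The input is
piecewise constant and right-continuous, with $u_i(0)=0$. Its jumps are called
updates. They occur at $t^i_1<t^i_2<\cdots$, and we put $t^i_0=0$.

Agent $i$ has a $C^2$ cost $f_i:\R\to\R$. The agents communicate over a digraph
$\mathcal G$ with weights $a_{ij}$ and Laplacian $L$, where $a_{ij}>0$ means
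that $i$ hears $j$. We keep the three assumptions of \cite{src}.

\begin{ass}\label{a1}
There are constants with $0<\underline h\le\nabla^2f_i\le\bar h$ on $\R$ for
all $i$.
\end{ass}
\begin{ass}\label{a2}
The digraph $\mathcal G$ is weight-balanced and strongly connected.
\end{ass}
\begin{ass}\label{a3}
No agent has a transmission zero at the origin.
\end{ass}

Let $y^*$ be the minimizer of $\sum_if_i$. Given $\gamma>0$ and dwell times
$\tau_i>0$, we want $y_i\to y^*$ at rate $\gamma$, with
$t^i_{k+1}-t^i_k\ge\tau_i$ and with the smallest possible transient.

It is convenient to regard the held input as a state. Let $w_i=\col(x_i,u_i)$
and
\begin{equation}\label{eq:F}
F_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\quad
G_i=\begin{bmatrix}0\\1\end{bmatrix},\quad
\bar C_i=\begin{bmatrix}C_i&0\end{bmatrix}.
\end{equation}
Between updates $\dot w_i=F_iw_i+\col(d_i,0)$, and an update of size $\Delta$
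adds $G_i\Delta$ to $w_i$. By the Hautus test, $(F_i,G_i)$ is controllable, and
Assumption~\ref{a3} makes $(\bar C_i,F_i)$ observable. There is a unique $S_i$
with $F_iS_i=0$ and $\bar C_iS_i=1$. The error $\tilde w_i=w_i-S_iy^*$ obeys
the same equations as $w_i$, and $y_i-y^*=\bar C_i\tilde w_i$.

The eigenvalues $\mu$ of $F_i$ are the poles of the agent together with one
pole at $0$ from the hold. Counting multiplicities, define
\begin{equation}\label{eq:EH}
E_i=\sum_{\im\mu\ge0}(\re\mu+\gamma)^+,\quad
H_i=\sum_{\mu}(\re\mu+\gamma)^+.
\end{equation}
The next condition is needed only for the sharp exponent, and it is checked
agent by agent.

\begin{ass}\label{a4}
Each vertical line in $\re\mu\ge-\gamma$ that meets the spectrum of $F_i$
carries either one real eigenvalue, of any multiplicity, or one simple
conjugate pair, and nothing else.
\end{ass}

It holds on an open dense set of matrices $A_i$, and for every agent with real
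poles. We put $\bar E_i=E_i$ if it holds and $\bar E_i=H_i$ otherwise.

\section{Main Result}\label{sec:main}

As in \cite{src}, the design has two layers. The upper one is the generator
\begin{align}
\dot z_i&=-\alpha\nabla f_i(z_i)-\alpha\sum_ja_{ij}
 \big[\beta(\tilde z_i-\tilde z_j)+\tilde v_i-\tilde v_j\big],\nonumber\\
\dot v_i&=\alpha\beta\sum_ja_{ij}(\tilde z_i-\tilde z_j),\label{eq:gen}
\end{align}
where $\tilde z_i,\tilde v_i$ are the last broadcast values. With
$e_i=\col(z_i-\tilde z_i,v_i-\tilde v_i)$, broadcasts occur at
$\tilde t^i_0=0$ and
\begin{equation}\label{eq:comm}
\tilde t^i_{k+1}=\inf\{t\ge\tilde t^i_k+\tilde\tau_i:
\|e_i(t)\|\ge\tilde c_0+\tilde c_1e^{-\gamma t}\}.
\end{equation}
Let $D_0$ be the distance from the initial state of \eqref{eq:gen} to its set
of equilibria under continuous communication.

\begin{lem}\label{lem:gen}
Under Assumptions \ref{a1} and \ref{a2}, there are positive constants
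$\beta,\eta,a_0,\kappa_0$, depending only on $\mathcal G,\underline h,\bar h$,
with the following property. If $\alpha=\gamma/\eta$,
$0<\tilde\tau_i\le a_0/\gamma$ for all $i$, and $\tilde c_0,\tilde c_1\ge0$,
then
\begin{equation}\label{eq:zbound}
|z_i(t)-y^*|\le\kappa_0\big[\tilde c_0+(\tilde c_1+D_0)e^{-\gamma t}\big].
\end{equation}
\end{lem}

We turn to the lower layer and drop the index $i$. Each agent keeps a short
plan of future updates. A real mode is cancelled by the size of an update. An
oscillatory pair is cancelled by the size and the instant of a single update.

Let $\rho_1>\dots>\rho_q$ be the distinct real parts, not below $-\gamma$, of
the eigenvalues of $F$. Let $\Pi_l$ be the real spectral projection for the
line $\re\mu=\rho_l$, and let $V_l$ be its range. Put
\[
\Pi=\sum_l\Pi_l,\qquad\phi(t)=e^{-Ft}G,\qquad h=\rho_1+\gamma .
\]
Note that $\rho_1\ge0$. If Assumption~\ref{a4} holds, a line carrying a nonreal
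pair is called a \emph{timing line}, and we set $m_l=1$. In all other cases the
line is an \emph{amplitude line}, and $m_l=\dim V_l$. Let $m=\sum_lm_l$, split
$\{1,\dots,m\}$ into consecutive blocks $J_1,\dots,J_q$ of sizes $m_l$, and put
$\sigma_j=\rho_l$ for $j\in J_l$. Then
\[
\bar E=\sum_{j=1}^m(\sigma_j+\gamma).
\]

Let $g=\min_l(\rho_l-\rho_{l+1})$, with $g=1$ if $q=1$, and set
\[
n_0=\Big\lceil\frac{(m+1)h+1}{g}\Big\rceil,\qquad
\Theta=1+\frac{\pi mn_0}{2\omega_{\min}} .
\]
Here $\omega_{\min}$ is the least positive imaginary part on a timing line, and
$\Theta=1$ if there is no such line. Let $T_1=\max\{T_0,\tau+2\Theta+1\}$, with
$T_0$ from Lemma~\ref{lem:rev} below. Choose $T\in[T_1,T_1+1]$ such that
\begin{equation}\label{eq:sep}
|e^{\ii\omega T}-e^{\ii\omega'T}|\ge c
\end{equation}
for all distinct eigenvalues $\rho_l+\ii\omega$ and $\rho_l+\ii\omega'$ on a
common amplitude line. This is possible with $c$ independent of $\tau$, because
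the measure of the excluded set in a unit interval tends to zero uniformly as
$c\to0$. Thus $T\le\tau+\kappa$.

The plan consists of $m$ pairs $(\Delta_j,\theta_j)$, all initially equal to
$(0,\Theta)$. For $k=1,2,\dots$, the agent does the following.
\begin{enumerate}
\item At time $kT$ it computes $\hat w=\col(\hat x,u(kT))$. Here $\hat x$ is
the least-squares estimate of $x(kT)$ from $y$ and $u$ on $[kT-1,kT]$, based on
the model with $d=0$. It forms the residual
\begin{equation}\label{eq:R}
R=\Pi\Big[\hat w-Sz(kT)+\sum_{j=1}^m\Delta_j\phi((j-1)T+\theta_j)\Big].
\end{equation}
\item It revises the plan, by $n_0$ sweeps as defined below, if
\begin{equation}\label{eq:trig}
\|R\|>c_0+c_1e^{-\gamma kT}.
\end{equation}
\item At time $kT+\theta_1$ it adds $\Delta_1$ to $u$, so there is no update if
$\Delta_1=0$. It then deletes the first pair and appends $(0,\Theta)$.
\end{enumerate}

A \emph{sweep} treats the lines $l=1,\dots,q$ in this order and recomputes
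\eqref{eq:R} after each one. On an amplitude line, it changes the numbers
$\Delta_j$, $j\in J_l$, so that $\Pi_lR=0$. On a timing line, let $J_l=\{j\}$
and let $\mu=\rho_l+\ii\omega$, $\omega>0$, be the eigenvalue. Let $\ell$ be
the row vector with $\ell F=\mu\ell$ and $\ell G=1$, and put
\[
\zeta=\Delta_j-e^{\mu((j-1)T+\theta_j)}\ell R .
\]
The sweep picks $\vartheta$ with $|\omega\vartheta|\le\pi/2$ such that
$\zeta e^{\ii\omega\vartheta}$ is real, and sets
\begin{equation}\label{eq:timing}
(\Delta_j,\theta_j)\leftarrow(\zeta e^{\mu\vartheta},\ \theta_j+\vartheta).
\end{equation}
Since $\ell\phi(t)=e^{-\mu t}$, this step also gives $\Pi_lR=0$.

Our main theorem is stated in terms of the envelope
\begin{align}
W_i(t)={}&c_0+\kappa_0\tilde c_0
 +\sup_{0\le s\le t}e^{-\gamma(t-s)}\|d_i(s)\|\nonumber\\
&+\big[\|\tilde w_i(0)\|+c_1+\kappa_0(\tilde c_1+D_0)\big]e^{-\gamma t}.
\label{eq:W}
\end{align}

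\begin{thm}\label{thm:main}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Take any $\gamma>0$, $\tau_i>0$,
and $c_0,c_1,\tilde c_0,\tilde c_1\ge0$, and choose
$\alpha,\beta,\tilde\tau_i$ as in Lemma~\ref{lem:gen}. Then there are constants
$M_i\lesssim e^{\bar E_i\tau_i}$ such that, for all initial states and
disturbances, the controller \eqref{eq:gen}--\eqref{eq:timing} has the
following properties.
\begin{itemize}
\item[a)] $t^i_{k+1}-t^i_k\ge\tau_i$ and
$\tilde t^i_{k+1}-\tilde t^i_k\ge\tilde\tau_i$ for all $i$ and $k$.
\item[b)] For all $t\ge0$,
\begin{equation}\label{eq:main}
|y_i(t)-y^*|+\|\tilde w_i(t)\|\le M_iW_i(t).
\end{equation}
In particular, $\limsup|y_i-y^*|$ is at most
$M_i(c_0+\kappa_0\tilde c_0+\limsup\|d_i\|)$.
\item[c)] If $c_0=\tilde c_0=0$ and $d_i=0$, then
$|y_i(t)-y^*|\le M_iW_i(0)e^{-\gamma t}$.
\end{itemize}
\end{thm}

The proof rests on the following lemma, in which
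$b_j=e^{(\sigma_2+\dots+\sigma_j)T}$ and $b_1=1$.

\begin{lem}\label{lem:rev}
There is $T_0$, depending only on the agent and on $\gamma$, for which the
sweeps are well defined and $0<\theta_j<2\Theta$ at all times. If a revision
takes the residual from $R$ to $R^+$, then it changes each $\Delta_j$ by
$\lesssim b_j\|R\|$, and
\begin{equation}\label{eq:contr}
\max_{0\le t\le T}\|e^{Ft}R^+\|\le\tfrac12e^{-\gamma T}\|R\|.
\end{equation}
\end{lem}

{\it Proof of Theorem \ref{thm:main}}: The first update occurs after time $T$,
and any two updates are at least $T-2\Theta\ge\tau+1$ apart. Together with
\eqref{eq:comm}, this proves a). Item c) is a special case of b), so we prove
b). We repeatedly use the bounds
\begin{equation}\label{eq:slow}
W(s)\le e^{\gamma(t-s)}W(t)\quad(s\le t)
\end{equation}
and $\|e^{Ft}\|\lesssim e^{\rho_1t}$ for $0\le t\le T$.

We first bound the residual. Let $R_k$ and $R_k^+$ be its values before and
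after step 2 at time $kT$, and put
$\varepsilon_k=\hat w-Sz(kT)-\tilde w(kT)$. Observability and
\eqref{eq:zbound} give $\|\varepsilon_k\|\le\kappa W(kT)$. Let
$t'_j=(k+j-1)T+\theta_j$ be the instants in the plan after step 2. For
$kT\le t\le(k+1)T$, variation of constants yields
\begin{align}
\Pi\tilde w(t)={}&e^{F(t-kT)}(R_k^+-\Pi\varepsilon_k)+\Pi I_k(t)\nonumber\\
&-\sum_{j:\,t'_j>t}\Delta_j\Pi\phi(t'_j-t),\label{eq:rep}
\end{align}
where $I_k(t)=\int_{kT}^te^{F(t-s)}\col(d(s),0)\,{\rm d}s$. By \eqref{eq:slow},
both $I_k(t)$ and $e^{F(t-kT)}\Pi\varepsilon_k$ have norm
$\lesssim e^{hT}W(t)$. Taking $t=(k+1)T$ in \eqref{eq:rep} gives
\[
R_{k+1}=e^{FT}(R_k^+-\Pi\varepsilon_k)+\Pi I_k((k+1)T)+\Pi\varepsilon_{k+1}.
\]
If the plan was revised, \eqref{eq:contr} applies. If not, then
$\|R_k^+\|\le W(kT)$ by \eqref{eq:trig}. In both cases
\[
\|R_{k+1}\|\le\tfrac12e^{-\gamma T}\|R_k\|+QW((k+1)T),
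\]
with a constant $Q\lesssim e^{hT}$. Since $u=0$ on $[0,T]$, we may also assume
$\|R_1\|\le QW(T)$. Induction and \eqref{eq:slow} give
\begin{equation}\label{eq:Rk}
\|R_k\|\le2QW(kT).
\end{equation}
In both cases it follows that $\|e^{F(t-kT)}R_k^+\|\lesssim e^{hT}W(t)$ for
$kT\le t\le(k+1)T$.

Next we bound the planned updates. Every $\sigma_j+\gamma$ is nonnegative, so
$e^{hT}b_j\le e^{\bar ET-\gamma(j-1)T}$. By Lemma~\ref{lem:rev} and
\eqref{eq:Rk}, a revision at time $kT$ changes $\Delta_j$ by
$\lesssim e^{\bar ET-\gamma(j-1)T}W(kT)$. A pair is revised at most $m$ times,
and it moves forward by one position in each period. Using \eqref{eq:slow}, we
obtain, after step 2 at time $kT$,
\begin{equation}\label{eq:Dj}
|\Delta_j|\lesssim e^{\bar ET-\gamma(j-1)T}W(kT).
\end{equation}

For $0\le s\le(m+1)T$ we have $\|\Pi\phi(s)\|\lesssim e^{\gamma s}$. Hence each
term of the sum in \eqref{eq:rep} has norm
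\[
\lesssim e^{\bar ET}e^{-\gamma(t-kT)}W(kT)\le e^{\bar ET}W(t).
\]
As $h\le\bar E$, this proves $\|\Pi\tilde w(t)\|\lesssim e^{\bar ET}W(t)$ for
$t\ge T$. On $[0,T]$ the same bound follows from variation of constants.

Finally, $\|e^{Ft}(I-\Pi)\|\le\kappa e^{-\gamma't}$ for some $\gamma'>\gamma$.
By \eqref{eq:Dj} with $j=1$, an update executed at time $s\le t$ has size
$\lesssim e^{\bar ET}e^{\gamma(t-s)}W(t)$. Summing over the updates, which are
at least one time unit apart, and adding the responses to $\tilde w(0)$ and
$d$, we get $\|(I-\Pi)\tilde w(t)\|\lesssim e^{\bar ET}W(t)$. Since
$T\le\tau+\kappa$, inequality \eqref{eq:main} follows. \hfill\IEEEQEDhere

\begin{rem}
Item a) is uniform in the initial state, which is not so for the rule in
\cite{src}. Take an integrator with $u=-x(t_k)$ and the generator at rest at
$y^*=0$. That rule fires no later than $(c_0+c_1)/|x(0)|$. Also, the
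restrictions $\gamma<1$ and $c_0\ge\tilde c_0$ of \cite{src} are gone, as is
the dependence of $\gamma$ on a feedback gain.
\end{rem}

\begin{rem}
The lower layer uses the generator only through \eqref{eq:zbound}. Any
generator with such an estimate can replace \eqref{eq:gen}, on any class of
graphs.
\end{rem}

We now show that the exponent in Theorem~\ref{thm:main} cannot be reduced. It
suffices to consider one agent, and we let the competing controller know the
full state and $y^*$. A feedback law is called \emph{causal} if $u$ on $[0,t]$
is determined by $d$ on $[0,t)$.

\begin{thm}\label{thm:low}
Suppose an agent satisfies Assumptions \ref{a3} and \ref{a4}. There is
$\tau_0$, depending only on the agent and on $\gamma$, such that the following
statements hold for $\tau\ge\tau_0$.
\begin{itemize}
\item[a)] Let $d=0$. Suppose that for every $x(0)$ and $y^*$ there is an input
with $u(0)=0$ and $t_{k+1}-t_k\ge\tau$, $k\ge0$, for which
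\begin{equation}\label{eq:over}
|y(t)-y^*|\le Me^{-\gamma t}\|\tilde w(0)\|,\quad t\ge0.
\end{equation}
Then $M\gtrsim e^{E\tau}$.
\item[b)] Suppose $A$ is not Hurwitz. Fix $x(0)$ and $y^*$, and take a causal
law whose updates are at least $\tau$ apart, with no restriction on $u(0)$ or
on the first update. If for some finite $M'$ and all $d$,
\[
|y(t)-y^*|\le M'e^{-\gamma t}+M\sup_{s\le t}e^{-\gamma(t-s)}\|d(s)\|,
\]
then $M\gtrsim e^{E\tau}$.
\item[c)] If in a) all updates must occur at multiples of a fixed period
$T\ge\tau$, then $M\gtrsim e^{H\tau}$.
\end{itemize}
\end{thm}

Let $\mu_l$ be the eigenvalue on line $l$ with $\im\mu_l\ge0$, and put
$s_l=\rho_l+\gamma$. Let $\Pi_+$ be the sum of the $\Pi_l$ with $s_l>0$. Let
$v$ be a unit eigenvector for $\mu_1$ if $\mu_1$ is real, and any unit vector
in $V_1$ otherwise. The key step is the following lemma.

\begin{lem}\label{lem:newton}
Suppose Assumption \ref{a4} holds and $\tau$ is large enough. Let $t_0=0$ and
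$t_k-t_{k-1}\ge\tau$. If a bounded real sequence $(a_k)_{k\ge1}$ satisfies
\begin{equation}\label{eq:cancel}
\Pi_+\Big[v+\sum_{k\ge1}a_ke^{-\gamma t_k}\phi(t_k)\Big]=0,
\end{equation}
then $\sup_k|a_k|\gtrsim e^{E\tau}$.
\end{lem}

Finite sequences are included by adding zero terms. We record what
\eqref{eq:cancel} means in modal coordinates. For real $\mu_l$, controllability
shows that the vectors $(F-\mu_lI)^\nu\Pi_lG$, $0\le\nu<m_l$, form a basis of
$V_l$, and the last one is an eigenvector. For nonreal $\mu_l$ we use the
coordinate $\ell$. With
\[
\Lambda_{l,\nu}=\sum_ka_kt_k^\nu e^{-(\mu_l+\gamma)t_k},
\]
equation \eqref{eq:cancel} therefore gives, on the lines with $s_l>0$,
\begin{equation}\label{eq:mom}
\begin{aligned}
&\Lambda_{l,\nu}=0\quad(l\ge2,\ \nu<m_l),\\
&\Lambda_{1,\nu}=0\quad(\nu<m_1-1),\qquad|\Lambda_{1,m_1-1}|\ge c.
\end{aligned}
\end{equation}

{\it Proof of Theorem \ref{thm:low}}: Take $\tau_0\ge2$.

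a) We can arrange $\tilde w(0)=v$. If $\mu_1\neq0$, the last entry of $v$ is
zero, so we take $y^*=0$ and $w(0)=v$. If $\mu_1=0$, then $v$ is a multiple of
$S$, so we take $x(0)=0$ and a suitable $y^*$.

Every $t$ lies in a unit interval with no update in its interior. Observability
of $(\bar C,F)$ and \eqref{eq:over} then give
$\|\tilde w(t)\|\le\kappa Me^{-\gamma t}$. If the update at $t_k$ has size
$a_ke^{-\gamma t_k}$, it follows that $|a_k|\le\kappa M$. Moreover,
$e^{-Ft}\Pi_+\tilde w(t)\to0$, which is \eqref{eq:cancel}.
Lemma~\ref{lem:newton} completes the proof of a).

b) Since $A$ is not Hurwitz, Assumption~\ref{a4} implies that $\mu_1$ is an
eigenvalue of $A$ and that $v=\col(v_x,0)$. Consider the pulse
$d(t_*+s)=\lambda e^{As}v_x$, $0\le s\le1$. After it ends, its effect is the
same as that of adding $\lambda v$ to $\tilde w(t_*)$.

Some disturbance must cause an update. Otherwise $u$ is the same constant for
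all $d$, and the responses with and without a pulse at $t_*=0$ differ by
$\lambda\bar Ce^{Ft}v$. By observability, this difference is not
$O(e^{-\gamma t})$, a contradiction.

Let $t_*$ be such an update instant. Keep the disturbance on $[0,t_*)$, apply
the pulse with $\lambda>0$, and then set $d=0$. By causality the update at
$t_*$ is unchanged. Write the later update instants as $t_*+t_k$ and their
sizes as $\lambda a_ke^{-\gamma t_k}$. The argument in a), applied after the
pulse, gives $|a_k|\le\kappa M+O(1/\lambda)$. It also gives \eqref{eq:cancel}
with $v+\tilde w(t_*)/\lambda$ in place of $v$.

Let $\lambda\to\infty$ along a subsequence on which each $a_k$ and each
$t_k\in[k\tau,\infty]$ converges. The terms in \eqref{eq:cancel} are dominated
by a fixed summable sequence, and those with $t_k\to\infty$ vanish. In the
limit, \eqref{eq:cancel} holds with $|a_k|\le\kappa M$, and
Lemma~\ref{lem:newton} applies.

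c) Now $t_k=kT$, and some $a_k$ may be zero. For each eigenvalue with
$\re\mu>-\gamma$, put $\xi_\mu=e^{-(\mu+\gamma)T}$. For large $\tau$ all these
points lie in $|\xi|\le1/4$. If $\mu$ is nonreal, then so is $\xi_\mu$. Indeed,
otherwise the vectors $\Pi_l\phi(kT)$ in the plane of $\mu$ would be collinear,
and an initial error in that plane but off their span would violate
\eqref{eq:over}. Thus distinct eigenvalues give distinct points.

Let $P(\xi)=\prod(\xi-\xi_\mu)$, taken with multiplicity over these
eigenvalues, but with one copy of $\mu_1$ omitted. If $\mu_1$ is nonreal, omit
$\bar\mu_1$ as well. By \eqref{eq:mom}, the function
\[
\psi(\xi)=\frac{\sum_{k\ge1}a_k\xi^k}{\xi P(\xi)}
\]
is analytic in the unit disc and real on the real axis. The maximum principle
gives $|\psi|\le\kappa M$ on $|\xi|\le1/2$. Write $\xi_1=\xi_{\mu_1}$, and note
that $|\xi_1-\xi_\mu|\le2|\xi_\mu|$.

If $\mu_1$ is real, the last condition in \eqref{eq:mom} gives
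$|\psi(\xi_1)|\ge cT^{1-m_1}e^{HT}$. If $\mu_1$ is nonreal, it gives
$|\psi(\xi_1)|\ge ce^{(H-s_1)T}$. In that case we choose the direction of
$v\in V_1$ so that $\psi(\xi_1)$ is purely imaginary. Since $\psi(0)$ is real,
$|\psi(\xi_1)|\le\kappa M|\xi_1|=\kappa Me^{-s_1T}$. In both cases
$M\ge cT^{1-m_1}e^{HT}$, and the right-hand side increases with $T$ for large
$T$. \hfill\IEEEQEDhere

When $d=0$, the thresholds vanish, and $D_0=0$, estimate \eqref{eq:main}
implies \eqref{eq:over}. The two theorems therefore determine the best
overshoot.

\begin{cor}\label{cor}
Suppose an agent satisfies Assumptions \ref{a3} and \ref{a4}. Let $M^*(\tau)$
be the infimum of the constants $M$ allowed in Theorem~\ref{thm:low}a). Then
\[
\lim_{\tau\to\infty}\frac{\ln M^*(\tau)}{\tau}=E .
\]
If the eigenvalues of $F$ in $\re\mu\ge-\gamma$ are simple, then
$ce^{E\tau}\le M^*(\tau)\le\kappa e^{E\tau}$ for $\tau\ge\tau_0$.
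\end{cor}

\begin{rem}
Under Assumption~\ref{a4}, suppose first that all poles in $\re\mu\ge-\gamma$
are real. Then our updates lie on a periodic grid, and no triggering rule has a
smaller exponent. In contrast, each nonreal pair to the right of $-\gamma$
lowers the overshoot relative to periodic control by the factor
$e^{(\re\mu+\gamma)\tau}$, up to a polynomial.
\end{rem}

\begin{rem}\label{rem:tie}
Without Assumption~\ref{a4}, the exponent $E$ may be unattainable. Let $A$ have
the poles $\sigma\pm\ii$ and $\sigma\pm3\ii$ with $\sigma>0$, and put
$s=\sigma+\gamma$. Then $E=2s+\gamma$. Let $a'_k=a_ke^{-st_k}$. As in the proof
of Theorem~\ref{thm:low}a), a suitable fixed initial state forces
$|a_k|\le\kappa M$ and
\[
\sum_ka'_ke^{-\ii t_k}=0,\qquad\sum_ka'_ke^{-3\ii t_k}=1 .
\]
For real $a'_1,a'_2$ we have
\[
|a'_1e^{-3\ii t_1}+a'_2e^{-3\ii t_2}|
\le3|a'_1e^{-\ii t_1}+a'_2e^{-\ii t_2}|.
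\]
To see this, make $a'_1a'_2\le0$ by shifting $t_2$ by $\pi$ and changing the
sign of $a'_2$ if necessary, and use $1-\cos3x\le9(1-\cos x)$. Hence
$\sum_{k\ge3}|a'_k|\ge1/4$, so $M\ge ce^{3s\tau}$, while $3s>E$.
\end{rem}

\section{Example}\label{sec:ex}

Take $\gamma=1/2$ and four agents with the transfer functions below. All of
them satisfy Assumptions \ref{a3} and \ref{a4}. The entries are computed from
\eqref{eq:EH}; no simulation is involved.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{clcc}
\hline
Agent&Transfer function&$E_i$&$H_i$\\\hline
1&$1/(s-1)$&$2$&$2$\\
2&$1/s^2$&$3/2$&$3/2$\\
3&$1/((s-1)^2+1)$&$2$&$7/2$\\
4&$\frac{s-3}{((s-2)^2+1)((s-1)^2+4)}$&$9/2$&$17/2$\\\hline
\end{tabular}
\end{center}

Agent 3 shows the mechanism. Its oscillation grows to order $e^{\tau}$ before
the first update. One update at the right phase essentially cancels it, and a
second one of the same order returns the input to its steady value near time
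$2\tau$. Measured against $e^{-\gamma t}$, this gives an overshoot of order
$e^{2\tau}$.

A periodic controller cannot choose the phase. In the worst case it needs a
second update, of order $e^{2\tau}$, to cancel the oscillation, and a third one
near time $3\tau$ to restore the input. This gives $e^{7\tau/2}$.
Corollary~\ref{cor} and Theorem~\ref{thm:low}c) show that neither order can be
improved.

\section{Conclusion}\label{sec:con}

We have given an event-triggered output-feedback design for optimal output
consensus of linear agents, with a prescribed actuator dwell time and rate.
Under a generic pole condition, its overshoot has the smallest possible
exponent for large dwell times, and each oscillatory pair is counted once
instead of twice. When this condition fails, we prove only the upper bound
$H_i$, and Remark~\ref{rem:tie} shows that $E_i$ need not be attainable. The
exact exponent in that case, and for agents with several inputs, remains open.

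\appendix

\subsection{Proof of Lemma \ref{lem:gen}}

Here the constants depend only on $\mathcal G,\underline h,\bar h$, and $v$
denotes the generator state. Let the columns of $U$ be an orthonormal basis of
$\mathbf 1^\perp$. Let $\lambda_2>0$ be the second smallest eigenvalue of
$(L+L^\top)/2$. By Assumption~\ref{a2}, $L=UU^\top LUU^\top$ and the range of
$L$ is $\mathbf 1^\perp$.

The equilibria are the pairs $(\mathbf 1y^*,v^*)$ with
$(Lv^*)_i=-\nabla f_i(y^*)$. Choose the one closest to the initial state.
Following \cite{TW}, put $\hat z=z-\mathbf 1y^*$ and
$\hat v=U^\top(v-v^*+\hat z)$. When $e=\col(e_1,\dots,e_N)$ is zero,
\begin{align*}
\alpha^{-1}\dot{\hat z}&=-D\hat z-(\beta-1)L\hat z-LU\hat v,\\
\alpha^{-1}\dot{\hat v}&=U^\top(-D\hat z+L\hat z-LU\hat v),
\end{align*}
where $D(t)$ is diagonal with entries in $[\underline h,\bar h]$. Let
$V=\frac12\|\hat z\|^2+\frac\epsilon2\|\hat v\|^2$ with
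$\epsilon=\underline h\lambda_2/(2\bar h^2)$, and let $\hat z_2=U^\top\hat z$.
Then
\begin{align*}
\alpha^{-1}\dot V\le{}&-\underline h\|\hat z\|^2
 -(\beta-1)\lambda_2\|\hat z_2\|^2-\epsilon\lambda_2\|\hat v\|^2\\
&+\epsilon\bar h\|\hat z\|\|\hat v\|
 +(1+\epsilon)\|L\|\|\hat z_2\|\|\hat v\|.
\end{align*}
Take $\beta=1+(1+\epsilon)^2\|L\|^2/(\epsilon\lambda_2^2)$ and
$\eta=\min\{\underline h,\lambda_2\}/4$. Young's inequality gives
$\dot V\le-4\alpha\eta V=-4\gamma V$. The error $e$ enters \eqref{eq:gen}
linearly, so in general
\begin{align*}
\dot V&\le-4\gamma V+\kappa\gamma\sqrt V\|e\|,\\
\|\col(\dot z,\dot v)\|&\le\kappa\gamma(\sqrt V+\|e\|).
\end{align*}

Solutions exist for all time, since the right-hand side is globally Lipschitz
and broadcasts have a dwell time. Fix $\delta>0$ and put
$\chi(t)=\delta+\tilde c_0+(\tilde c_1+D_0)e^{-\gamma t}$. Let $Z$ and $Y$ be
the suprema of $\sqrt V/\chi$ and $\|e\|/\chi$ on a finite interval $[0,t']$.
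Since $\chi(s)\le e^{\gamma(t-s)}\chi(t)$ for $s\le t$, the first inequality
gives $Z\le\kappa(1+Y)$.

At any time $t$, either $\|e_i(t)\|\le\chi(t)$, or agent $i$ has broadcast
within the last $\tilde\tau_i$ time units. In the latter case we integrate the
second inequality from that broadcast. Hence
\[
Y\le\sqrt N+\kappa a_0e^{a_0}(Y+Z).
\]
For small $a_0$ the two bounds give $Z\le\kappa$, independently of $t'$ and
$\delta$. Letting $\delta\to0$ proves \eqref{eq:zbound}.

\subsection{Proof of Lemma \ref{lem:rev}}

A sweep moves each $\theta_j$ by at most $\pi/(2\omega_{\min})$, and a pair
takes part in at most $mn_0$ sweeps. Thus $0<\theta_j<2\Theta$. In the rest of
this proof, the factor hidden in $\lesssim$ is $\kappa T^p$.

Consider the numbers $b_je^{-\rho_l(j-1)T}$, $j=1,\dots,m$. The first equals
$1$, and the ratio of the $j$th to the previous one is
$e^{(\sigma_j-\rho_l)T}$. They therefore have a common value $r_l$ on $J_l$,
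with $1\le r_l\le e^{mhT}$, and
\begin{equation}\label{eq:scale}
b_je^{-\rho_l(j-1)T}\le
\begin{cases}r_l&\text{for all }j,\\
r_le^{-gT}&\text{for }j>\max J_l.\end{cases}
\end{equation}
Define $\|R\|_*=\max_l\|\Pi_lR\|/r_l$.

We claim that the step for line $l$ replaces $(\Delta_j,\theta_j)$, $j\in J_l$,
by a pair $(\Delta'_j,\theta'_j)$ with
\begin{equation}\label{eq:move}
\|\Delta'_j\phi(\theta'_j)-\Delta_j\phi(\theta_j)\|
\lesssim b_j\|\Pi_lR\|/r_l .
\end{equation}
Note that $b_j/r_l=e^{\rho_l(j-1)T}$ on $J_l$.

On an amplitude line, it suffices to show that the vectors
\[
e^{\rho_l(j-1)T}\Pi_l\phi((j-1)T+\theta_j),\quad j\in J_l,
\]
form a basis of $V_l$ whose matrix has an inverse of norm $\lesssim1$. By
controllability, $\Pi_l\phi(t)$ has the coordinates $t^\nu e^{-\mu t}$ in a
fixed complex basis. Here $\mu$ runs over the eigenvalues on the line, and
$\nu$ is less than the multiplicity of $\mu$.

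Under Assumption~\ref{a4}, the line carries one real eigenvalue. Up to bounded
column scalings, the matrix is then a Vandermonde matrix whose nodes are $O(T)$
and at least $1$ apart. If Assumption~\ref{a4} fails, all $\theta_j$ equal
$\Theta$. Row operations that are polynomially bounded, together with their
inverses, then turn the matrix into a confluent Vandermonde matrix in the nodes
$e^{-\ii\omega T}$. These nodes are separated by \eqref{eq:sep}. In both cases
Cramer's rule gives the required bound.

On a timing line, $|\zeta-\Delta_j|\le\kappa b_j\|\Pi_lR\|/r_l$. Since
$\Delta_j$ is real,
\[
|\zeta||\sin\omega\vartheta|=|\im\zeta|\le|\zeta-\Delta_j|,
\]
and so $|\zeta||\vartheta|\le\kappa|\zeta-\Delta_j|$. The vector on the left of
\eqref{eq:move} equals
\[
\zeta\big[e^{\mu\vartheta}\phi(\theta_j+\vartheta)-\phi(\theta_j)\big]
+(\zeta-\Delta_j)\phi(\theta_j).
\]
Its norm is at most $\kappa|\zeta||\vartheta|+\kappa|\zeta-\Delta_j|$. This
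proves \eqref{eq:move}, however large the planned update $\Delta_j$ already is.

Now consider a sweep that starts with $\|R\|_*=\varrho$. We have
$\|\Pi_{l'}e^{-F(j-1)T}\|\lesssim e^{-\rho_{l'}(j-1)T}$. By \eqref{eq:scale}
and \eqref{eq:move}, the step for line $l$ changes each $\|\Pi_{l'}R\|/r_{l'}$
by $\lesssim\|\Pi_lR\|/r_l$. If $l'<l$, the change has an extra factor
$e^{-gT}$. Thus $\|R\|_*\lesssim\varrho$ throughout the sweep. Each component
is set to zero at its own step and is disturbed only by later steps. At the end
of the sweep, therefore, $\|R\|_*\lesssim e^{-gT}\varrho$.

The last entry of $\phi$ is $1$, so \eqref{eq:move} also bounds
$|\Delta'_j-\Delta_j|$. Since $\|R\|_*\le\kappa\|R\|$, the $n_0$ sweeps change
$\Delta_j$ by $\lesssim b_j\|R\|$ in total. They leave
\[
\|R^+\|\lesssim e^{(mh-n_0g)T}\|R\|\le e^{-(h+1)T}\|R\|.
\]
Hence $\|e^{Ft}R^+\|\lesssim e^{-(\gamma+1)T}\|R\|$ for $0\le t\le T$. The
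hidden factor is $\kappa T^p$, so \eqref{eq:contr} holds for all $T$ above some
$T_0$.

\subsection{Proof of Lemma \ref{lem:newton}}

Only the lines with $s_l>0$ are used. Let $s_*$ be the least of these $s_l$,
and put $K=2E/s_*$. Fix $b\ge m$ so large that
\begin{equation}\label{eq:B}
2\sum_{n\ge1}(K+n)^me^{-bn}<1,
\end{equation}
and put $\delta=b/\tau$. We take $\tau$ so large that $2\delta$ is less than
both $s_*$ and $g$.

By \eqref{eq:mom}, not all $a_k$ vanish. For $s>0$ let
\[
\Phi(s)=\max_{k\ge1}|a_k|e^{-st_k},
\]
and let $k(s)$ be the least maximizing index. The function $k(s)$ is
nonincreasing, and $\ln\Phi$ is convex with derivative $-t_{k(s)}$ almost
everywhere. Hence
\begin{equation}\label{eq:int}
\sup_k|a_k|\ge\Phi(s_1-\delta)\exp\int_0^{s_1-\delta}t_{k(s)}\,{\rm d}s .
\end{equation}
The last condition in \eqref{eq:mom} and $t_k\ge k\tau$ give
\[
c\le\Phi(s_1-\delta)\sum_kt_k^{m_1-1}e^{-\delta t_k}
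\le\kappa\tau^{m_1-1}\Phi(s_1-\delta).
\]
So it suffices to show that the integral in \eqref{eq:int} is at least
$E\tau-mb$. If $t_{k(s_*/2)}>K\tau$, the interval $(0,s_*/2)$ alone contributes
at least $E\tau$. We may thus assume that $t_{k(s)}\le K\tau$ for
$s\ge s_*/2$.

We claim that if $\Lambda_{l,\nu}=0$ for all $\nu<n$, where $1\le n\le m$, then
\begin{equation}\label{eq:jump}
k(s_l-\delta)-k(s_l+\delta)\ge n .
\end{equation}
Suppose not, and write $k_1=k(s_l+\delta)$, $k_0=k(s_l)$, and
$k_2=k(s_l-\delta)$. Then $k_1\le k_0\le k_2\le k_1+n-1$. Let $P$ be the
Lagrange polynomial on the nodes $t_{k_1},\dots,t_{k_2}$ that equals $1$ at
$t_{k_0}$ and vanishes at the others. Its degree is less than $n$, so
\begin{equation}\label{eq:zero}
\sum_ka_kP(t_k)e^{-(\mu_l+\gamma)t_k}=0.
\end{equation}
The term with $k=k_0$ has modulus $\Phi(s_l)$, and the other terms with
$k_1\le k\le k_2$ vanish.

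Let $t_k$ lie outside $[t_{k_1},t_{k_2}]$, at distance $x\tau$ from it.
Maximality of $k_1$ at $s_l+\delta$, or of $k_2$ at $s_l-\delta$, gives
\[
|a_k|e^{-s_lt_k}\le\Phi(s_l)e^{-bx}.
\]
The nodes lie in $[0,K\tau]$ and are at least $\tau$ apart, so
$|P(t_k)|\le(K+x)^m$. The $j$th such instant on either side has $x\ge j$, and
$(K+x)^me^{-bx}$ decreases for $x\ge1$. By \eqref{eq:B}, the moduli of these
terms sum to less than $\Phi(s_l)$. This contradicts \eqref{eq:zero} and proves
\eqref{eq:jump}.

We have $k(s_1+\delta)\ge1$. Apply \eqref{eq:jump} with $n=m_1-1$ on the first
line if $m_1>1$, and with $n=m_l$ on each later line. By monotonicity,
\[
k(s)\ge m_1+\dots+m_l\quad\text{for }0<s\le s_l-\delta .
\]
Since $t_k\ge k\tau$, the integral in \eqref{eq:int} is at least
$\tau\sum_lm_l(s_l-\delta)\ge E\tau-mb$. This proves the lemma.

\end{document}
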